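# A SHORT PROOF OF THE FEATURE SELECTION THEOREM FOR MODIFIED TRANSFER ENTROPY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The GEASS method of Dong and Kluger rests on one theorem: a smallest maximizer of modified transfer entropy contains only causally interacting features, each connected to another selected feature. The published proof is a case analysis with seven entropy computations. Here we prove both conclusions from one information inequality and one path in a moral graph. The original assumptions are partly informal, and we state them in the sense in which the original proof uses them. Some such care is unavoidable: two Gaussian examples show that the theorem is false under a narrower literal reading.

## 1 INTRODUCTION

In a high-dimensional time series, a few features may drive one another while the rest are merely correlated with them. Dong and Kluger (2023), cited below as DK, search for the former by maximizing modified transfer entropy (mTE) over a set of sources and a set of sinks. Their main result, Theorem 2.4, says that a smallest maximizer contains no nuisance feature and no isolated feature. Their guarantees for penalized and neural optimization are deduced from it.

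Two things make the published proof hard to check.

- It argues separately about overlapping sets, nuisance sources, nuisance sinks and isolated features. Each nuisance argument splits again, and enlarges a set before shrinking it.
- It relies on sets of intermediate features that are described only in words. The conditional independences attributed to these sets are not derived.

**Our contribution.**

1. We give a short proof (Appendix A.1). Minimality gives each selected feature a path to the opposite set, which already proves connectedness. A path from a nuisance feature must leave its time slice through an unselected interacting feature, and selecting that feature would increase mTE. Sources and sinks are interchangeable by stationarity.
2. We make explicit three conventions on which the original proof relies (Remark 2.3), and show that the theorem fails if any one is dropped (Section 4). We therefore do not prove the printed statement under its narrowest reading, which is false. We prove its full conclusion under the reading its authors use.

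### 1.1 Related works

**Modified transfer entropy.** The only earlier proof we know is DK's Appendix A.3. The idea of increasing mTE by adding an intermediate feature is theirs, and our inequality (4) is a conditional form of their comparison of mTE with transfer entropy (their Proposition 2.2). We assume none of their results.

**Causal feature selection.** For a fixed target, Sun et al. (2015, Theorem 2.3) characterize the causal parents as the smallest maximizer of causation entropy, also by adding and deleting features. Bonetti et al. (2023) study forward and backward selection by transfer entropy for a fixed target.

**Graph separation.** The moral graph criterion and its equivalence with d-separation are due to Lauritzen et al. (1990). Restricting a conditioning set to ancestors is a standard device; see Tian et al. (1998).

## 2 MODIFIED TRANSFER ENTROPY (MTE)

As in DK's theorem, the data form a time series with features $1,\dots,p$. For a feature $q$ or a feature set $A$, we write $q^i$ and $A^i$ for the corresponding variables at time $i\in\mathbb Z$. Mutual information between disjoint finite sets of variables is taken to be finite, so that the differences below are defined.

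**Definition 2.1 (DK).** *For $A,B\subseteq\{1,\dots,p\}$, let*

$$\mathrm{mTE}(A,B):=I(A^0;B^1)-I(A^0;B^0). \tag{1}$$

*A pair is* optimal *if it maximizes mTE and, among the maximizers, minimizes $|A\cup B|$.*

The variables are the vertices of a directed acyclic causal graph $G$, in which no arrow points backward in time. Two features are *connected* if a path of $G$, ignoring directions, joins a variable of one to a variable of the other. This is the sense used in Step 3 of DK's proof.

For a vertex set $Y$, the *moral graph* $H(Y)$ has as vertices $Y$ and all its ancestors. Two of these vertices are adjacent if an arrow joins them or if they have a common child in $H(Y)$. The next definition formalizes the intermediate features that DK denote by $Pa_U(B)$ and $Ch_U(A)$.

**Definition 2.2.** *Let $A,B$ be disjoint. A* link *from $q\in A$ is a path in $H(A^0\cup B^1)$ from $q^0$ to $B^1$ with no other vertex in $(A\cup B)^0$. Its* exit *is the feature of its last vertex at time $0$. Links from $q\in B$ and their exits are defined by interchanging $(A,0)$ with $(B,1)$.*

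*The exit of a link from a nuisance feature $q$ is an* intermediate parent *of $B$ if $q\in A$, and an* intermediate child *of $A$ if $q\in B$.*

Relative to the pair $(A,B)$, the *parent features* of $B$ are its intermediate parents and its *direct* parents, those $t$ with an arrow from $t^0$ into $B^1$. The *child features* of $A$ are its intermediate children and its *direct* children, those $t$ with an arrow from $A^0$ to $t^1$.

**Assumptions:**

**A1–A3 Markov property, faithfulness and sufficiency.** For disjoint finite vertex sets $D,E,C$, we have $I(D;E\mid C)=0$ if and only if every path from $D$ to $E$ in $H(D\cup E\cup C)$ meets $C$.

**A4 Stationarity.** The graph and the law of the process are invariant under time shifts.

**A5 Nuisance features.** Features $1,\dots,m$ are *interacting* and the others are *nuisance*. An arrow incident to a nuisance variable stays within one time slice, and no arrow leads from a nuisance variable to an interacting one.

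**A6 Interaction regularity.** Let $A,B$ be disjoint, and let $t\notin A\cup B$ be interacting. Each of the following holds whenever its left side is positive:

$$I(t^0;B^1\mid A^0)>I(t^0;B^0\mid A^0)\qquad\text{if $t$ is a parent feature of $B$}, \tag{2}$$

$$I(A^0;t^1\mid B^1)>I(A^0;t^0\mid B^0)\qquad\text{if $t$ is a child feature of $A$}. \tag{3}$$

**Remark 2.3.** The printed A6 concerns disjoint sets $A,B$, where $A$ consists of parents of $B$ or $B$ of children of $A$, and another set $C$, which we take to be disjoint from both. It requires $I(A^0;B^1\mid C^0)$ and $I(A^0;B^1\mid C^1)$ to exceed $I(A^0;B^0\mid C^0)$ when both are positive. Inequalities (2) and (3) come from the triples $(\{t\},B,A)$ and $(A,\{t\},B)$. Our statement fixes three conventions.

- **(i)** A cause of an interacting feature counts as interacting. DK's Step 2 relies on this when it lets nuisance features reach another time only through interacting features of their own time. Their informal Appendix A.2 suggests allowing nuisance causes, but see Proposition 4.1.
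- **(ii)** A6 covers intermediate features. DK apply it to them in their equations (12) and (15).
- **(iii)** Each inequality needs only its own left side to be positive. DK's (12) and (15) use the inequalities without checking either positivity condition.

Appendix A.2 shows that the result does not depend on our particular definition of intermediate features. DK also assume ergodicity and acyclicity at the level of features, and we need neither.

**Theorem 2.4 (DK).** *Assume A1–A6. Let $(A,B)$ be optimal and put $S^*=A\cup B$. Then $S^*\subseteq\{1,\dots,m\}$, and every feature of $S^*$ is connected to another feature of $S^*$.*

The proof is in Appendix A.1. For first-order dynamics, connectedness also holds in the strongest sense (Appendix A.3).

**Proposition 2.5.** *If, in addition, every arrow into an interacting variable has lag one, then every feature of $S^*$ is joined by a single arrow to another feature of $S^*$.*

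## 3 PENALIZED OPTIMIZATION OF MODIFIED TRANSFER ENTROPY

DK's guarantee for the sparsity penalty follows at once (Appendix A.4).

**Theorem 3.1 (DK).** *Assume A1–A6. For all sufficiently small $\lambda>0$, every minimizer of*

$$-I\big(f(A^0);h(B^1)\big)+I\big(f(A^0);g(B^0)\big)+\lambda|A\cup B|$$

*over feature sets $A,B$ and Borel injections $f,g,h$ satisfies the conclusions of Theorem 2.4.*

## 4 EXAMPLES

None of the conventions in Remark 2.3 can be dropped. Both examples below are stationary, ergodic, faithful and causally sufficient, and their interacting features form a directed acyclic graph. They are verified in Appendices A.5 and A.6, and play no part in the proof of Theorem 2.4.

### 4.1 A nuisance cause

**Proposition 4.1.** *There is a Gaussian process with three features that satisfies A1–A6 except for convention (i), and for which every maximizer of mTE contains a nuisance feature.*

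### 4.2 A nuisance effect

**Proposition 4.2.** *There is a Gaussian process with seven features that satisfies A1–A5, and for which every maximizer of mTE contains a nuisance feature. It satisfies the printed A6 for direct parents and children. It also satisfies A6 for intermediate features if both positivity conditions are demanded. Hence neither (ii) nor (iii) can be dropped.*

## 5 CONCLUSIONS

Both parts of the mTE selection theorem follow from one fact: every feature of a disjoint optimal pair has a link. Assumptions A5 and A6 are needed only to show that a nuisance feature cannot have one.

**Limitations.** The results concern the population objective for time series. We do not treat spatial data or the empirical stochastic gate objective of DK's Theorem 3.4. By Proposition 4.2, checking A6 on direct arrows alone does not justify using the theorem.

## APPENDIX

## A PROOFS

### A.1 Proof of Theorem 2.4

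**Theorem 2.4.** *Assume A1–A6. If $(A,B)$ is optimal, then every feature of $A\cup B$ is interacting and is connected to another feature of $A\cup B$.*

*Proof.* For $W\subseteq A$, $R=A\setminus W$ and $P\subseteq B$, we have

$$\begin{aligned}\mathrm{mTE}(A,B)-\mathrm{mTE}(R,B)&=I(W^0;B^1\mid R^0)-I(W^0;B^0\mid R^0)\\&\le I(W^0;B^1\mid R^0,P^0).\end{aligned} \tag{4}$$

The equality is the chain rule. For the inequality, enlarge $B^1$ to $(B^1,P^0)$ in the first term, shrink $B^0$ to $P^0$ in the second, and use the chain rule again. This is valid for every pair with finite mTE, so for all maximizers and all disjoint pairs.

Taking $W=P=A\cap B$ makes the right side zero. Thus $(A\setminus B,B)$ is optimal with the same union, and we may assume that $A$ and $B$ are disjoint.

**Step 1: every $q\in A$ has a link.** Let $H=H(A^0\cup B^1)$. Apply (4) with $W=\{q\}$ and $P=\{b\in B:b^0\in H\}$. The left side is positive by minimality of $|A\cup B|$, so $I(q^0;B^1\mid R^0,P^0)>0$. The moral graph of these variables is $H$. By A1–A3, it contains a path from $q^0$ to $B^1$ that avoids $R^0\cup P^0$, and this path is a link. Each of its edges is an arrow or a pair of arrows with a common head, so $q$ is connected to a feature of $B$.

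**Step 2: every $q\in A$ is interacting.** Suppose $q$ is nuisance, and let $t$ be the exit of its link. By A5, all neighbors in $H$ of a nuisance vertex share its time. Since $t^0$ has a neighbor at another time, $t$ is interacting. Hence $t\ne q$, and so $t\notin A\cup B$. The part of the link from $t^0$ to $B^1$ avoids $A^0$, which gives $I(t^0;B^1\mid A^0)>0$ by A1–A3. Now (2) and the equality in (4) give $\mathrm{mTE}(A\cup\{t\},B)>\mathrm{mTE}(A,B)$, a contradiction.

**Step 3: symmetry.** By stationarity, $\mathrm{mTE}(A,B)=I(B^1;A^0)-I(B^1;A^1)$. So interchanging $(A,0)$ with $(B,1)$ preserves the objective. It also preserves $H$ and, again by stationarity, turns (2) into (3). Steps 1 and 2 did not use the direction of time, so they apply to every $q\in B$. □

### A.2 Discussion of assumption A6

However DK's intermediate sets are defined, their proof uses two properties of them. Let $(A,B)$ be a disjoint optimal pair, let $U\subseteq A$ be a nonempty nuisance set, and put $R=A\setminus U$. For their set $M=Pa_U(B)$ of interacting features, the properties are:

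- **(a)** $I(U^0;B^1\mid R^0,M^0)=0$, used in their (11) and (13).
- **(b)** $I(N^0;B^1\mid A^0)>I(N^0;B^0\mid A^0)$ if $N=M\setminus(A\cup B)$ is nonempty, used in their (12).

If these are granted, (4) alone gives the contradiction. By (b) and maximality, $N$ is empty. Then (a) and (4), with $W=U$ and $P=M\cap B$, show that deleting $U$ does not lower mTE, contrary to minimality. The symmetry of Step 3 handles the mirror properties used in their (14)–(16). Our proof of connectedness uses neither A5 nor A6. The theorem is therefore recovered under any reading that supplies the properties DK use.

### A.3 Proof of Proposition 2.5

*Proof.* Take $A,B$ disjoint. Every direct parent $t$ of $B$ lies in $S^*$, since otherwise faithfulness and (2) would make $(A\cup\{t\},B)$ a better pair.

Put $Y_v=v^0$ for $v\in A$ and $Y_v=v^1$ for $v\in B$. Suppose that no arrow joins $q\in S^*$ to $Q=S^*\setminus\{q\}$. The features $b\in B$ are interacting, so the parents of each $b^1$ lie in $(S^*)^0$. Given $(S^*)^0$, the variables $b^1$ are therefore independent, and the law of each depends only on its parents. It follows that $Y_q-q^0-Q^0-Y_Q$ is a Markov chain. The chain rule, stationarity and data processing give

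$$\mathrm{mTE}(A,B)-\mathrm{mTE}(A\setminus\{q\},B\setminus\{q\})=I(Y_q;Y_Q)-I(q^0;Q^0)\le0,$$

contrary to minimality. □

### A.4 Proof of Theorem 3.1

*Proof.* Borel injections preserve mutual information, so the objective is $-\mathrm{mTE}(A,B)+\lambda|A\cup B|$. There are finitely many pairs. Take $\lambda p$ smaller than every positive gap between the maximum of mTE and another of its values. Then every minimizer is an optimal pair, and Theorem 2.4 applies. □

### A.5 Proof of Proposition 4.1

*Proof.* Let all $a^i,u^i,\xi^i$ be independent standard Gaussians, and put $b^i=2a^{i-1}+u^i+\xi^i$. The features $a,b$ are interacting and $u$ is nuisance. The graph is a disjoint union of colliders $a^{i-1}\to b^i\leftarrow u^i$. Within a collider, the only vanishing marginal or partial correlation is the marginal one between $a^{i-1}$ and $u^i$, so the law is faithful.

Consider an instance of A6, in either form, with positive left side. Its right side is zero unless the two sets are $\{a,u\}$ and $\{b\}$. In that case the inequality reads $\frac12\log3>\frac12\log\frac65$. So A6 holds.

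Every pair without $u$ has mTE at most $I(a^0,b^0;a^1,b^1)=\frac12\log3$, whereas $\mathrm{mTE}(\{a\},\{b,u\})=\frac12\log5$. □

### A.6 Proof of Proposition 4.2

*Proof.* Take interacting features $s,a,d,c,e,z$ and a nuisance feature $u$. Let all $s^i$, $a^i$ and noise terms $\xi_v^i$ be independent standard Gaussians. For small $\varepsilon>0$, put

$$\begin{aligned}
d^i&=2\varepsilon s^{i-1}+\xi_d^i, & c^i&=\varepsilon d^{i-1}+\xi_c^i,\\
e^i&=\varepsilon d^{i-1}+\varepsilon a^{i-1}+\xi_e^i,\qquad & z^i&=2\varepsilon e^{i-1}+\xi_z^i,\\
u^i&=\varepsilon^2(c^i-\beta e^i)+\xi_u^i, & \beta&=\mathrm{Cov}(c^0,e^0)/\mathrm{Var}(e^0)>0.
\end{aligned}$$

The process splits into independent, identically distributed blocks

$$\{s^{i-1},a^i,d^i,c^{i+1},e^{i+1},u^{i+1},z^{i+2}\}.$$

It is ergodic and satisfies A1–A5 except for faithfulness, which Step 3 supplies. Overlapping pairs have mTE equal to $-\infty$, so we consider only disjoint pairs.

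**Step 1: A6 for direct parents and children.** The covariance matrix of the variables at times $0$ and $1$ is the identity plus $O(\varepsilon)$. Up to $O(\varepsilon^2)$, its only off-diagonal entries are the coefficients of the lag-one arrows. By the Schur complement formula, conditioning on some coordinates changes the remaining entries by $O(\varepsilon^2)$. The Gaussian formula for mutual information then gives, for disjoint $A,B,C$ and $j\in\{0,1\}$,

$$I(A^0;B^1\mid C^j)=\tfrac12\varepsilon^2w(A,B)+O(\varepsilon^3),\qquad I(A^0;B^0\mid C^0)=O(\varepsilon^4). \tag{5}$$

Here $w(A,B)$ is the total weight of the lag-one arrows from $A$ to $B$, where $s\to d$ and $e\to z$ have weight $4$ and the other three have weight $1$. For small $\varepsilon$, both inequalities of A6 thus hold whenever such an arrow leads from $A$ to $B$.

**Step 2: every maximizer contains $u$.** Let $K=I(s^0;d^1)+I(e^0;z^1)=4\varepsilon^2+O(\varepsilon^3)$. Unless $s,e\in A$ and $d,z\in B$, we have $w(A,B)\le7$, and (5) gives $\mathrm{mTE}(A,B)<K$. If $s,e\in A$, $d,z\in B$ and $u\notin A\cup B$, independence of the blocks gives

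$$\mathrm{mTE}(A,B)\le I(s^0;a^1,d^1)+I(a^0;c^1)+I(c^0,e^0;z^1)=K.$$

On the other hand,

$$\mathrm{mTE}(\{s,a,e\},\{d,u,z\})=K+I(a^0;u^1)-I(e^0;u^0)>K,$$

because $\mathrm{Cov}(e^0,u^0)=0$ by the choice of $\beta$, while $\mathrm{Cov}(a^0,u^1)=-\beta\varepsilon^3\ne0$.

**Step 3: faithfulness.** Fix $\varepsilon$. The conclusions of Steps 1 and 2 amount to finitely many strict inequalities, so they survive small changes to the coefficients and noise variances of the block. For a linear Gaussian model on a finite directed acyclic graph, the unfaithful parameters have Lebesgue measure zero (Spirtes et al., 2000, Theorem 3.2). Choose nearby faithful parameters and use them in every block.

**Step 4: intermediate features.** If $u\in A$, the vertices of $H(A^0\cup B^1)$ at time $1$ are those of $B^1$, and their only neighbors are their parents. Every intermediate parent is then direct, and Step 1 covers it.

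If $u\in B$, an intermediate child $t$ is $c$ or $e$. The parents of $t^1$ lie in $\{a^0,d^0\}$, and each of these two variables is independent of the rest of the time-$0$ slice. So either $t$ is a direct child of $A$, which Step 1 covers, or $I(A^0;t^1\mid B^0)=0$. In the latter case one of the two printed positivity conditions fails, and A6 with both conditions demands nothing. □
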